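# Least-Squares Adaptive State Tracking Almost Never Converges to an Exponentially Destabilizing Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive system can track perfectly while its gains converge to values that destabilize the plant once adaptation is suspended. We study this question for the discrete-time least-squares state tracking scheme of Zhao and Tao, under their matching and gain assumptions, with the gain bound imposed as a least-squares constraint. For every bounded reference input and every prescribed infinite set of adaptation instants, the estimates converge, and the limit closed loop generically has no pole outside the unit circle. No excitation condition is needed.

"Generically" can mean either of two things. The first is for almost every initial state of the plant, filters and estimator, when the reference model state matrix is nonsingular. The second is for every initial state, almost surely under arbitrarily small independent perturbations, with densities, of the reference samples. A version without matching holds for runs whose estimates converge and whose tracking error vanishes.

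Two examples show that the result is sharp. The corresponding gradient scheme converges to exponentially destabilizing gains from an open set of initial states. For a suitable square-summable reference, least squares converges from an open set to gains that put a pole exactly on the unit circle.

## 1 Introduction

Tao [1] and Zhao and Tao [2] developed gradient and least-squares schemes for discrete-time adaptive state tracking. In the mobile-robot design of [2], adaptation is suspended whenever a collision avoidance force acts, so the robot then runs on frozen gains. A tracking theorem does not say whether these gains are safe. Without persistent excitation the estimates need not approach the true parameters, and the adaptive law itself may be what keeps the loop stable.

Whether limit estimates are stabilizing is a classical question. The closest results we know concern Lyapunov designs for continuous-time set-point regulation. Krstić [3] showed that destabilizing limits arise from a null set of initial conditions when the equilibrium regressor has zero or full rank. Li and Krstić [4] found that this set can have positive measure under partial excitation, and Townley [5] gave an example in which destabilizing limits are generic.

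Other work obtains parameter information by changing the adaptive law so that it exploits stored data [6], [7]. Persistent noise can also make least squares consistent [8]. We know of no earlier answer for ordinary noise-free least squares with an arbitrary time-varying reference.

The contributions of this paper are the following.

- Under the assumptions of [2], the least-squares limit controller generically has no closed-loop pole outside the unit circle. The reference is any bounded signal, and the prescribed adaptation instants may be arbitrarily sparse (Theorem 3.1).
- For any stabilizable and detectable linear plant, including one with unmodeled dynamics, the same holds for runs in which the estimates converge and the tracking error vanishes (Theorem 3.2).
- For matched single-input plants with uninterrupted adaptation, a nonsingular reference model state matrix and a reference not tending to zero, no gain constraint is needed. For almost every initial state the gain estimate stays away from zero (Theorem 3.3).
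- Examples show that Theorem 3.1 fails for the gradient law, and that its closed unit disk cannot be replaced by the open disk (Theorems 5.1 and 5.2).

The proof uses the Lyapunov–Perron method [9], in the spirit of results on avoiding unstable equilibria with vanishing step sizes [10], [11]. Here, however, the covariance matrix need not vanish and the signals need not approach an equilibrium.

Section 2 states the problem. Section 3 gives the algorithm and the main results. Section 4 applies them to robots, and Section 5 contains the examples. The main proof is in the Appendix.

## 2 Problem Statement and Background

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the induced norm and $\rho(\cdot)$ the spectral radius. The letter $c$ denotes constants that may change between occurrences.

### 2.1 The Adaptive State Tracking System

**Plant and reference model.** Consider

$$x_p(t+1)=Ax_p(t)+Bu(t),\qquad x(t)=Cx_p(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m, \tag{2.1}$$

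$$x_m(t+1)=A_mx_m(t)+B_mr(t),\qquad e(t)=x(t)-x_m(t). \tag{2.2}$$

The plant is unknown, with $(A,B)$ stabilizable and $(C,A)$ detectable. The setting of [2] is $C=I$; a general $C$ allows unmodeled states. We refer to the following assumptions of [2].

- **(A1)** $\rho(A_m)<1$.
- **(A2)** $r$ is bounded.
- **(A3)** $C=I$, $A+BK_1^{*T}=A_m$ and $BK_2^*=B_m$, for some $K_1^*$ and some nonsingular $K_2^*$.
- **(A4)** $K_2^*=\mathrm{diag}\{k_{2j}^*\}$, and the signs $s_j$ of the $k_{2j}^*$ are known.
- **(A5)** Bounds $k_{2j}^b\ge|k_{2j}^*|$ are known.

**Control law.** Let $\Theta_1\in\mathbb R^{n\times m}$ and $\Theta_2=\mathrm{diag}\{\theta_{2j}\}$, and collect their free entries in $\theta\in\mathbb R^d$, $d=m(n+1)$. Define $\Omega(t)\in\mathbb R^{d\times m}$ by

$$\Omega^T(t)\theta=\Theta_2u(t)-\Theta_1^Tx(t)\quad\text{for all }\theta.$$

The control law is

$$u(t)=\Theta_2^{-1}(t)\big(\Theta_1^T(t)x(t)+r(t)\big),\quad\text{that is,}\quad \Omega^T(t)\theta(t)=r(t). \tag{2.3}$$

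Under (A3) and (A4), the parameter $\theta^*$ given by $\Theta_2^*=K_2^{*-1}$ and $\Theta_1^{*T}=K_2^{*-1}K_1^{*T}$ satisfies

$$x(t+1)=A_mx(t)+B_m\Omega^T(t)\theta^*. \tag{2.4}$$

### 2.2 Technical Issues

If the estimate is frozen at $\theta$, the closed-loop matrix is

$$F(\theta)=A+B\Theta_2^{-1}\Theta_1^TC. \tag{2.5}$$

***Issue I: The limit controller.*** Can $\theta(t)$ converge with positive probability to a value with $\rho(F(\theta))>1$? In that case a small disturbance can grow exponentially during a suspension, however long the system has tracked well.

***Issue II: Rare adaptation.*** What survives when estimates are updated only on a prescribed infinite set $S\subseteq\mathbb N=\{0,1,\ldots\}$, whose gaps may be unbounded?

## 3 The Least-Squares Algorithm and Its Limit Controller

### 3.1 Cost Function and Adaptive Law

**Estimation error.** We realize the filters of [2] as

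$$Z^T(t+1)=A_mZ^T(t)+B_m\Omega^T(t),\qquad \eta(t+1)=A_m\eta(t), \tag{3.1}$$

and put

$$\mu(t)=\eta(t)-x(t),\qquad \epsilon(t;\theta)=\mu(t)+Z^T(t)\theta. \tag{3.2}$$

In the notation of [2], $\eta=\hat x-\nu$. The *standard initialization* is $Z(0)=0$, $\eta(0)=x_m(0)$.

**Adaptive law.** For $P_0=P_0^T>0$, define

$$J_t(\theta)=(\theta-\theta_0)^TP_0^{-1}(\theta-\theta_0)+\sum_{\tau\in S,\ \tau<t}|\epsilon(\tau;\theta)|^2,\qquad \theta(t)=\arg\min_{\theta\in\mathcal K}J_t(\theta). \tag{3.3}$$

The constant $\kappa$ of [2] has been absorbed into $P_0$. Unless stated otherwise,

$$\mathcal K=\{\theta:\ s_j\theta_{2j}\ge1/k_{2j}^b,\ j=1,\ldots,m\}.$$

When (A4) and (A5) are not assumed, $s_j=\pm1$ and $k_{2j}^b>0$ are arbitrary design constants. Minimizing over $\mathcal K$ is our implementation of the projection called for in [2]. With $\mathcal K=\mathbb R^d$ and $S=\mathbb N$, (3.3) is the recursive law of that paper.

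Write $J_t(\theta)=\theta^TQ(t)\theta-2b^T(t)\theta+\text{const}$. Then $Q(0)=P_0^{-1}$, $b(0)=P_0^{-1}\theta_0$, and

$$Q(t+1)=Q(t)+Z(t)Z^T(t),\qquad b(t+1)=b(t)-Z(t)\mu(t)\qquad(t\in S). \tag{3.4}$$

Both are unchanged for $t\notin S$. The closed-loop state is

$$\Sigma=(\chi,Q,b),\qquad \chi=(x_p,Z,\eta).$$

A *run* is a trajectory of this system.

### 3.2 Adaptive Law Properties

The first lemma adapts standard least-squares facts [12] to the constrained law.

**Lemma 3.1.**

(i) *Assume (A1), and let (2.4) hold with $\theta^*\in\mathcal K$. For any input sequence, $\theta(t)$ converges to some $\theta_\infty\in\mathcal K$, and $\sum_{t\in S}|\epsilon(t;\theta_\infty)|^2<\infty$.*

(ii) *For any plant, if $Z$ is bounded on $S$, then $Q^{-1/2}(t)Z(t)\to0$ along $S$.*

**Proof.** (i) By (2.4) and (3.1), $\epsilon(t+1;\theta^*)=A_m\epsilon(t;\theta^*)$. Hence the nondecreasing sequence $V_t=J_t(\theta(t))\le J_t(\theta^*)$ is bounded. For $t'\ge t$, optimality over the convex set $\mathcal K$ gives

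$$V_{t'}\ge J_t(\theta(t'))\ge V_t+|P_0^{-1/2}(\theta(t')-\theta(t))|^2.$$

Thus $\theta(t)$ is a Cauchy sequence. Letting $t'\to\infty$ gives $J_t(\theta_\infty)\le\sup_sV_s$ for every $t$.

(ii) The matrices $Q^{-1}(t)$ are nonincreasing, so they converge. For $t\in S$,

$$Q^{-1}(t)-Q^{-1}(t+1)=\big[Q^{-1}Z(I+Z^TQ^{-1}Z)^{-1}Z^TQ^{-1}\big](t).$$

The middle inverse is uniformly positive definite. Therefore $Q^{-1}Z\to0$, and then $Z^TQ^{-1}Z\to0$, along $S$. ∇

We also need a standard dichotomy estimate.

**Lemma 3.2.** *Suppose $F$ has no eigenvalue of modulus $\lambda>0$. There is $c=c(F,\lambda)$ such that every solution of $y(s+1)=Fy(s)+g(s)$ on $[t_1,t_2]$ satisfies*

$$\max_s\lambda^{-s}|y(s)|\le c\Big(\lambda^{-t_1}|y(t_1)|+\lambda^{-t_2}|y(t_2)|+\max_{s<t_2}\lambda^{-s}|g(s)|\Big).$$

**Proof.** Let $\Pi$ be the spectral projector for the eigenvalues of modulus greater than $\lambda$. Solve for $(I-\Pi)y$ forward from $t_1$, and for $\Pi y$ backward from $t_2$. The bound follows because $\lambda^{-j}\|F^j(I-\Pi)\|$ and $\lambda^j\|F^{-j}\Pi\|$ decay geometrically, the inverse being taken on the range of $\Pi$. ∇

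For $t>\min S$, let $t^-$ be the largest element of $S$ smaller than $t$.

**Definition 3.1.** A run is *settled* if

- $\theta(t)\to\theta_\infty$, and $\epsilon(t;\theta_\infty)\to0$ along $S$;
- $x_p$ and $Z$ are bounded on $S$;
- for each $\lambda>1$, the sequence $\lambda^{t^--t}(|x_p(t)|+|u(t)|)$ is bounded.

**Lemma 3.3.** *Assume (A1) and (A2).*

(a) *Under (A3)–(A5), every run is settled and $e(t)\to0$ along $S$.*

(b) *For any plant (2.1), a run in which $\theta(t)$ converges and $e(t)\to0$ is settled.*

(c) *Let $m=1$, $B_m\ne0$, $\mathcal K=\mathbb R^d$ and $S=\mathbb N$, and assume (A3). A run with $\Theta_2(t)\neq0$ for all $t$ is settled, has bounded $x$ and $u$, and has $e(t)\to0$.*

**Proof.** In each case $\theta(t)\to\theta_\infty$, by hypothesis or by Lemma 3.1. Put $\xi(t)=\epsilon(t;\theta_\infty)+e(t)$. Equations (2.2), (2.3) and (3.1) give

$$\xi(t+1)=A_m\xi(t)+B_m\Omega^T(t)\big(\theta_\infty-\theta(t)\big). \tag{3.5}$$

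(b) Here $x$, $u$ and $Z$ are bounded, and $x_p$ is bounded by detectability. By (3.5), $\xi\to0$, so $\epsilon(t;\theta_\infty)\to0$.

(a) Let $F=F(\theta_\infty)$. Choose $\varrho\in(\rho(A_m),1)$ that is not the modulus of an eigenvalue of $F$, and set

$$Y(t)=1+\max_{s\le t}\varrho^{t-s}|x(s)|.$$

By (2.3), $\|\Omega(s)\|\le c\varrho^{s-t}Y(t)$ for $s<t$. Solving (3.1) and (3.5) gives $\|Z(t)\|\le cY(t)$ and $|\xi(t)|=o(Y(t))$. With Lemma 3.1(i),

$$|e(t)|=o(Y(t))\quad\text{along }S. \tag{3.6}$$

Next write $x(t+1)=Fx(t)+g(t)$. For each $\gamma>0$ there is $c_\gamma$ such that $|g(t)|\le c_\gamma+\gamma|x(t)|$ for all $t$. Apply Lemma 3.2 on $[0,t]$ with weight $\varrho$, taking $\gamma$ small enough to absorb its term. This yields

$$Y(t)\le c(1+|x(t)|).$$

Since $x_m$ is bounded, (3.6) now shows that $Y$, $x$ and $Z$ are bounded on $S$, and that $e\to0$ along $S$.

Finally, apply Lemma 3.2 between consecutive elements of $S$, with a weight $\lambda>1$ close to one, and absorb the same term. The endpoint values are bounded, so $|x(t)|\le c\lambda^{t-t^-}$. The same bound holds for $u$, and for every larger $\lambda$.

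(c) As in [13], we bound the input through the plant: $B\ne0$ gives $|u(s)|\le c(|x(s)|+|x(s+1)|)$. Define $Y$ with any $\varrho\in(\rho(A_m),1)$. The bound on $\Omega(s)$ for $s<t$ remains valid, and so does (3.6).

For large $t$, either $Y(t)\le Y(t-1)$ or $Y(t)=1+|x(t)|\le c+Y(t)/2$. Thus $Y$ is bounded, and the claims follow. ∇

### 3.3 Adaptive Control System Properties

We use two models of a generic run. The set $S$ is deterministic in both.

**(G1) Random initial state.** The reference is fixed. The state $\Sigma(0)$ has a Lebesgue density on the region $Q=Q^T>0$. The matrix $A_m$ is nonsingular, and so is $A+BKC$ for some $K$. Under (A3), the last condition follows from the preceding one.

**(G2) Perturbed reference.** The state $\Sigma(0)$ is arbitrary and fixed. The samples $r(t)$ are independent and uniformly bounded, and each has a density on $\mathbb R^m$.

Model (G1) randomizes the filter states as well as $x_p(0)$, $\theta_0$ and $P_0$. Model (G2) covers the standard initialization. In (G2), the samples may approach any given bounded sequence as fast as desired, so the perturbations need not supply persistent excitation.

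**Theorem 3.1.** *Assume (A1)–(A5), and let $S$ be infinite. On every run, $\theta(t)\to\theta_\infty$ and $e(t)\to0$ along $S$. Under either (G1) or (G2),*

$$\rho\big(F(\theta_\infty)\big)\le1\quad\text{almost surely}.$$

The next result does not require the estimated model to be correct.

**Theorem 3.2.** *Let (2.1) be any stabilizable and detectable plant. Assume (A1), (A2), and either (G1) or (G2), and let $S$ be infinite. Then the event*

$$\theta(t)\to\theta_\infty,\qquad e(t)\to0,\qquad\rho(F(\theta_\infty))>1$$

*has probability zero.*

For one input, the sign and size of the input gain need not be known.

**Theorem 3.3.** *Let $m=1$, $B_m\ne0$, $\mathcal K=\mathbb R^d$ and $S=\mathbb N$. Assume (A1)–(A3) and (G1), and suppose that $r(t)$ does not tend to zero. Almost surely, $\inf_t|\Theta_2(t)|>0$, the signals $x$ and $u$ are bounded, $e(t)\to0$, and $\theta(t)$ converges to a limit with $\rho(F(\theta_\infty))\le1$.*

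The reason behind all three results is that the estimate becomes insensitive to each late sample. A change in that sample enters the normal equations multiplied either by the residual or by $Q^{-1/2}Z$. Both tend to zero, even if $Q^{-1}$ does not. The adaptive law is then too weak to hold two runs together against exponential separation. The Appendix gives the proof.

## 4 Robot Systems with Suspended Adaptation

### 4.1 Collision Avoidance Interventions

The robot of [2], with position $y$, velocity $v$, mass $m_r$ and friction coefficient $c_f$, obeys

$$y(t+1)=y(t)+\Delta t\,v(t)+\frac{\Delta t^2}{2m_r}\big(u(t)-c_fv(t)\big),$$

$$v(t+1)=v(t)+\frac{\Delta t}{m_r}\big(u(t)-c_fv(t)\big).$$

Any two such models differ by state feedback and a positive input scaling. Thus (A3) and (A4) hold if the reference model is a nominal robot under stabilizing feedback and nonsingular diagonal feedforward. An upper bound on the mass gives (A5).

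**Proposition 4.1.** *Assume (A1)–(A5) and (G2), with $S=\mathbb N$. Let a supervisor replace the input or suspend (3.4) by any causal measurable rule, with (3.1) always driven by the applied input. Then $\theta(t)$ converges on every run. Almost surely on the event that the supervisor acts only finitely often, $e(t)\to0$ and $\rho(F(\theta_\infty))\le1$.*

**Proof.** The proof of Lemma 3.1(i) applies to any inputs and update times. For a fixed $t_0$, consider the loop whose supervisor is removed at $t_0$. Conditionally on the past, Theorem 3.1 applies to it from the state $\Sigma(t_0)$. A run with finitely many interventions coincides with a run of one of these countably many loops. ∇

If $\rho(F(\theta_\infty))\le1$ and $\lambda>1$, then $F(\theta_\infty)$ has some induced norm smaller than $\lambda$. By continuity, $\|F(\theta(t))^s\|\le c\lambda^s$ for all large $t$ and all $s\ge0$. The possible exponential growth rate of the frozen loop therefore tends to zero. We make no claim here about collision avoidance itself, or that the interventions stop.

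### 4.2 Nonlinear Plants at a Set Point

The next result allows, for example, an unknown smooth friction law.

**Proposition 4.2.** *Replace the state equation in (2.1) by $x_p(t+1)=f(x_p(t),u(t))$, with $f$ continuously differentiable. Assume (A1) and (G2), with $S$ infinite. The following event has probability zero: $(x_p,u,\theta)$ converges, $e\to0$, the Jacobian pair $(A,B)$ of $f$ at the limit is stabilizable, and $\rho(F(\theta_\infty))>1$.*

The proof is at the end of the Appendix.

## 5 Example Study

Both examples use the velocity equation of a frictionless robot:

$$x(t+1)=x(t)+\tfrac12u(t),\qquad x_m(t+1)=\tfrac12x_m(t)+\tfrac12r(t). \tag{5.1}$$

Write $\theta=(p,q)^T=(-\Theta_1,\Theta_2)^T$, so that $\Omega=(x,u)^T$. Then

$$\theta^*=(1,1)^T,\qquad u=\frac{r-px}{q},\qquad F(\theta)=1-\frac p{2q}.$$

Take $\mathcal K=\{q\ge1/10\}$. This constraint is inactive throughout the section.

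### 5.1 The Gradient Law Can Hide an Unstable Pole

For (5.1), the indirect gradient law of [1], [2] is

$$\theta(t+1)=\theta(t)-\frac{\Gamma Z(t)\,\epsilon(t;\theta(t))}{1+|Z(t)|^2+(Z^T(t)\theta(t)-\nu(t))^2},\qquad \nu(t+1)=\frac{\nu(t)+r(t)}2. \tag{5.2}$$

The next theorem shows that the phenomenon of [4], [5] occurs for this law on a first-order linear plant.

**Theorem 5.1.** *Let $\Gamma=\Gamma^T>0$ and $r\equiv r_0\neq0$, with $k=\Gamma_{11}r_0^2/(1+r_0^2)\le1/2$. From a nonempty open set of initial states, which includes standard initializations, (5.2) gives $e(t)\to0$ and $\theta(t)\to\theta_\infty$ with $F(\theta_\infty)<-1$. This persists under reference perturbations of small $\ell^1$ norm. For $\Gamma=I$ and $r_0=1$, the limit pole can be made arbitrarily close to $-3/2$.*

**Proof.** For each $q$ there is an equilibrium with $x=\nu=r_0$, $Z=(r_0,0)^T$, $\eta=0$ and $p=1$. Its frozen pole is $z_0=1-1/(2q)$.

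Let $w$ be the deviation of $(x,Z,\eta,\nu,p)$ from these values, and put

$$\tilde x=x/r_0-1,\qquad \tilde y=(Z_1+qZ_2)/r_0-1,\qquad\tilde p=p-1.$$

The linearized dynamics of $w$ are block triangular. Three eigenvalues equal $1/2$, and the others belong to

$$\tilde x^+=z_0\tilde x-(1-z_0)\tilde p,\qquad \tilde y^+=\tfrac12(\tilde y-\tilde p),\qquad\tilde p^+=\tilde p-k(\tilde p+\tilde y-\tilde x).$$

This block has characteristic polynomial

$$\pi(z)=(z-1+k)(z-z_0)(z-\tfrac12)+k(\tfrac12-z_0)(z-1).$$

By Jury's test, a cubic $\pi=z^3+a_2z^2+a_1z+a_0$ is Schur stable if and only if

$$\pi(1),\qquad-\pi(-1),\qquad1-a_0^2-|a_1-a_0a_2|$$

are all positive. At $z_0=-1$ these numbers are $k$, $3k$ and $\frac52k-2k^2$. Hence $\pi$ is stable for some $z_0<-1$. At $k=1/2$ and $z_0=-3/2$, they are $5/8$, $7/8$ and $35/64$.

Near such an equilibrium, $w$ contracts in a suitable norm, uniformly in $q$, while $|q(t+1)-q(t)|\le c|w(t)|$. A reference perturbation adds a term proportional to its size. Thus $\sum_t|w(t)|$ is small, and $q$ converges to a nearby value.

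Finally, take the standard initialization with $x(0)=x_m(0)=r_0$, $\nu(0)=0$, $p=1$ and this $q$. It gives $u\equiv0$ and zero estimation error, and the run converges to the equilibrium. By continuity, nearby runs enter the attracting neighborhood. ∇

That last run is also a least-squares run, since its cost is zero. So the exceptional set in Theorem 3.1 can be nonempty.

### 5.2 Least Squares Can Converge to the Stability Boundary

**Theorem 5.2.** *For (5.1) and (3.3) with $S=\mathbb N$, there are a square-summable reference and a nonempty open set of initial states, including standard initializations, for which $F(\theta_\infty)=1$. This persists under all reference perturbations bounded by a suitable positive sequence.*

We use the following form of discrete-time averaging; see [14] for the method.

**Lemma 5.1.** *Consider*

$$\sigma(t+1)=\sigma(t)+H(\chi(t)),\qquad\chi(t+1)=\mathcal F(\sigma(t))\chi(t)+\mathcal G(\sigma(t))r(t).$$

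*Assume that the components of $H$ are quadratic forms, and that $\mathcal F,\mathcal G$ are smooth on an open set $U$ on which $\rho(\mathcal F)<1$. Let $\bar r$ have period two, let $\bar\chi(t,\sigma)$ be the periodic response to $\bar r$ with $\sigma$ frozen, and let $\bar H(\sigma)$ be the mean of $H(\bar\chi(t,\sigma))$.*

*Suppose the solutions of $\dot\sigma=\bar H(\sigma)$ starting in a compact set $\mathcal X$ stay in $U$ on $[0,\tau]$. For every $\vartheta>0$ there are $\bar\gamma,c>0$ with the following property. If*

$$\sigma(0)\in\mathcal X,\qquad|\chi(0)|\le\bar\gamma,\qquad0<\gamma\le\bar\gamma,\qquad|r(t)-\gamma\bar r(t)|\le\gamma^3,$$

*then, at $T=\lceil\tau/\gamma^2\rceil$, $\sigma(T)$ is within $\vartheta$ of the averaged solution at time $\tau$, and $|\chi(T)|\le c\gamma$.*

**Proof.** Work in a compact neighborhood, inside $U$, of the averaged trajectories. The variable $\zeta=\chi-\gamma\bar\chi(t,\sigma)$ satisfies

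$$\zeta^+=\mathcal F(\sigma)\zeta+O(\gamma|\zeta|^2+\gamma^3),$$

and $\sigma$ moves by $O(|\zeta|^2+\gamma^2)$ per step. The Lyapunov equation for $\mathcal F(\sigma)$ gives a contracting norm that depends smoothly on $\sigma$. For small $\bar\gamma$, induction in this norm gives $|\zeta(t)|\le c(\bar\gamma\varrho^t+\gamma^3)$, with $\varrho<1$.

Consequently $H(\chi)=\gamma^2H(\bar\chi)$, up to errors whose sum over $T$ steps is $O(\bar\gamma^2)$. Two steps of the leading term form an Euler step for $\bar H$, with error $O(\gamma^4)$. Gronwall's inequality bounds the total deviation by $O(\bar\gamma^2)$, which also keeps $\sigma$ in the chosen neighborhood. Finally, $\varrho^T\le c\gamma$. ∇

**Proof of Theorem 5.2.** The closed loop has the form in Lemma 5.1 with $\sigma=(Q,b)$. We measure distances in the equivalent coordinates $(Q,\theta)$. The frozen system is stable for $0<p<4q$.

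Take $\bar r(t)=a+6(-1)^t$ with $a>0$, and let $v_0=(1,0)^T$, $v_1=(1,-4)^T$. The periodic response has

$$Z(t)=\frac ap\,v_0+\frac{2(-1)^t}{4q-p}\,v_1,\qquad\mu(t)=-Z^T(t)\theta^*.$$

The averaged equations are therefore

$$\dot Q=G,\qquad\dot\theta=Q^{-1}G(\theta^*-\theta),\qquad G=\frac{a^2}{p^2}v_0v_0^T+\frac{4v_1v_1^T}{(4q-p)^2}.$$

In particular,

$$\dot p=\alpha(\sigma)\frac{a^2}{p^2}-\beta(\sigma), \tag{5.3}$$

where $\alpha$ and $\beta$ do not depend on $a$. They are smooth near the point $\sigma^\circ$ given by $Q=I$, $\theta=(0,\frac12)^T$, and both equal one there. Thus the alternating component pushes the pole toward $1$, and the constant component pushes it back.

Choose a small ball of radius $R$ about $\sigma^\circ$ on which $\alpha,\beta\in[0.9,1.1]$. In this ball,

$$\dot p\ge0.5\ \text{ at }p=\tfrac34a,\qquad \dot p\le-0.196\ \text{ for }p\ge\tfrac54a.$$

Also, $|\dot\sigma|\le L$ when $p\ge\frac34a$, with $L$ independent of $a$. Consider a solution starting with $p\in[a,3a]$ and remaining in the ball. It keeps $p\in[\frac34a,3a]$. At time $10a$ it has $p\in[\frac34a,\frac54a]$ and has moved by at most $10La$.

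Set $a_j=2^{-j}a_0$, with $a_0$ so small that $(20L+3)a_0<R/2$, and define

$$\mathcal X_j=\Big\{\sigma:\ a_j\le p\le3a_j,\quad|\sigma-\sigma^\circ|\le\tfrac R2+(10L+1)\sum_{i<j}a_i\Big\}.$$

Apply Lemma 5.1 to $\mathcal X_j$ with $a=a_j$, $\tau=10a_j$ and $\vartheta=a_j/4$, obtaining $\bar\gamma_j$ and $c_j$. Choose

$$0<\gamma_j\le\min\{\bar\gamma_j,\ \bar\gamma_{j+1}/c_j,\ 2^{-j}\}.$$

In stage $j$, apply $r=\gamma_j(a_j+6(-1)^t)$ for $\lceil10a_j/\gamma_j^2\rceil$ steps, counting $t$ from the start of the stage. Perturbations of size at most $\gamma_j^3$ are allowed. This reference is square-summable.

Stage $j$ takes every state with $\sigma\in\mathcal X_j$ and $|\chi|\le\bar\gamma_j$ to a state with $\sigma\in\mathcal X_{j+1}$ and $|\chi|\le\bar\gamma_{j+1}$. The initial set has nonempty interior. On its runs, $p\to0$ along the stage endpoints. Lemma 3.1 gives convergence of the whole sequence, so $p_\infty=0$ and $F(\theta_\infty)=1$. ∇

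## 6 Conclusions

Under (A1)–(A5) and either genericity model, least-squares state tracking converges to a controller whose closed-loop poles lie in the closed unit disk. This holds for every bounded reference and every prescribed infinite adaptation schedule. The gradient scheme has no such guarantee, which gives a structural reason to prefer least squares when adaptation may be suspended.

Over all bounded references, the closed disk is the best possible conclusion. We have not determined whether the unit circle is avoided almost surely when the reference is a finite sum of sinusoids. The results are also asymptotic: they do not give a computable time after which adaptation can be stopped.

## Appendix: Proofs of Theorems 3.1–3.3 and Proposition 4.2

Call a parameter $\theta^\circ$ *bad* if either of the following holds.

- **(B1)** $\Theta_2^\circ$ is nonsingular and $\rho(F(\theta^\circ))>1$.
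- **(B2)** In the setting of Theorem 3.3, $\Theta_2^\circ=0$ and $\Theta_1^{\circ T}A^jB\ne0$ for some $j\ge0$.

In Theorem 3.3, every limit with $\Theta_2^\circ=0$ satisfies (B2). Otherwise (A3) would give $\Theta_1^{\circ T}x(t)=\Theta_1^{\circ T}A_m^tx(0)\to0$. Since $x$ and $u$ are bounded by Lemma 3.3(c), equation (2.3) would then force $r(t)\to0$.

By Lemma 3.3, it remains to show that settled runs with bad limits have probability zero. For Theorem 3.3 we must also show that the control law is almost surely defined at every step.

**Step 1: A linear estimate.** Fix a bad $\theta^\circ$. For sequences on $t\ge N$, put

$$\|y\|_\lambda=\sup_{t\ge N}\lambda^{N-t}|y(t)|.$$

Let $(\delta x_p,\delta u)$ satisfy the plant equation, with $\delta x_p$ bounded on $S$. Define

$$g=\Theta_2^\circ\delta u-\Theta_1^{\circ T}C\delta x_p,\qquad D=\|\delta x_p\|_\lambda+\|\delta u\|_\lambda.$$

We claim that there is a nonzero, possibly complex, row vector $\ell$ such that, for every $\lambda>1$ sufficiently close to one,

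$$D\le c\big(|\delta x_p(N)|+\|g\|_\lambda\big),\qquad|\ell\,\delta x_p(N)|\le c\|g\|_\lambda. \tag{A.1}$$

In both cases $\delta u=K\delta x_p+\tilde g$ for a constant matrix $K$, with $\|\tilde g\|_\lambda\le c\|g\|_\lambda$. For (B1) this is immediate. For (B2), take the least admissible $j$ and use

$$-g(t+j+1)=\Theta_1^{\circ T}A^{j+1}\delta x_p(t)+\Theta_1^{\circ T}A^jB\,\delta u(t).$$

Apply Lemma 3.2 to $A+BK$ on $[N,t_2]$, and let $t_2\to\infty$ in $S$. This gives the first inequality.

For (B2), the second inequality holds with $\ell=\Theta_1^{\circ T}$. For (B1), choose $\ell F(\theta^\circ)=z_0\ell$ with $|z_0|>\lambda$. Solving the equation for $\ell\,\delta x_p$ backward from $t_2\to\infty$ in $S$ gives

$$\ell\,\delta x_p(N)=-\sum_{t\ge N}z_0^{N-t-1}\ell B\tilde g(t),$$

which proves (A.1).

Equations (2.1) and (3.1) have the linear form $\chi(t+1)=\mathcal A\chi(t)+\mathcal Bu(t)$. In case (B1), stabilizability implies $\ell B\ne0$. Choose a real $\bar u$ with $\ell B\bar u\neq0$, and set $v=\mathcal B\bar u$. In case (B2), choose any real $v$ whose $x_p$ component is not annihilated by $\ell$.

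**Step 2: Classes of runs.** Fix $\lambda$ as in Step 1, constants $M\ge1$ and $0<\gamma\le1$, and a time $N$ with $N-1\in S$. Fix also the samples $r(t)$ for $t\ge N$.

Let $E$ be the set of states $\Sigma(N)$ with $Q(N)\ge I/M$ whose runs are defined for all $t\ge N$ and satisfy

$$|\theta(t)-\theta^\circ|\le\gamma,\qquad|x_p(t)|+|u(t)|\le M\lambda^{t-t^-}\qquad(t\ge N), \tag{A.2}$$

$$|x_p(t)|+\|Z(t)\|\le M,\quad|\epsilon(t;\theta^\circ)|\le M\gamma,\quad\|Q^{-1/2}(t)Z(t)\|\le\gamma\qquad(t\in S,\ t\ge N). \tag{A.3}$$

These conditions are jointly Borel in the state and the reference.

Take two runs from $E$, one of them primed, and let $\delta$ denote primed minus unprimed. Put

$$\Delta=|\delta\chi(N)|,\qquad\Delta_0=\|\delta Q(N)\|+|\delta b(N)|.$$

By (A.2), $D<\infty$. Stability of the filters gives

$$\|\delta Z\|_\lambda+\|\delta\mu\|_\lambda\le c(\Delta+D). \tag{A.4}$$

Here and below, $c$ may depend on $\theta^\circ,\lambda,M$, the plant and the reference model. It does not depend on $\gamma$, $N$, the reference input or the two runs.

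**Step 3: Sensitivity of least squares.** At a time $t\ge N$, the optimality conditions for (3.3) are

$$(Q\theta-b)^T\delta\theta\ge0,\qquad(Q'\theta'-b')^T\delta\theta\le0.$$

Subtracting and applying the Cauchy–Schwarz inequality gives

$$|Q^{1/2}\delta\theta|\le|Q^{-1/2}(\delta Q\,\theta'-\delta b)|. \tag{A.5}$$

With $\theta'=\theta'(t)$, equation (3.4) yields

$$\begin{aligned}\delta Q(t)\theta'-\delta b(t)={}&\delta Q(N)\theta'-\delta b(N)\\&+\sum_{\tau\in S,\ N\le\tau<t}\Big[\delta Z(\tau)\,\epsilon'(\tau;\theta')+Z(\tau)\big(\delta\mu(\tau)+\delta Z^T(\tau)\theta'\big)\Big].\end{aligned}$$

By (A.2) and (A.3), $|\epsilon'(\tau;\theta')|\le2M\gamma$. Since $Q(t)\ge Q(\tau)$, we also have $\|Q^{-1/2}(t)Z(\tau)\|\le\gamma$.

Insert these bounds and (A.4) into (A.5), and use $Q(t)\ge I/M$. The sum is dominated by a geometric series ending at $t^-$. Since $t^-\ge N-1$, we obtain

$$|\delta\theta(t)|\le c\big(\Delta_0+\gamma(\Delta+D)\big)\lambda^{t^--N}. \tag{A.6}$$

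**Step 4: Each class meets a line at most once.** Both runs obey (2.3) with the same reference. Hence

$$g(t)=\delta\Omega^T(t)\theta^\circ=\delta\Omega^T(t)\big(\theta^\circ-\theta'(t)\big)-\Omega^T(t)\delta\theta(t).$$

By (A.2), $\|\Omega(t)\|\le c\lambda^{t-t^-}$. Together with (A.6), this gives

$$\|g\|_\lambda\le c\Delta_0+c\gamma(\Delta+D).$$

The lengths of the gaps in $S$ have cancelled. For small $\gamma$, the first inequality in (A.1) now gives $D\le c(\Delta+\Delta_0)$, and the second gives

$$|\ell\,\delta x_p(N)|\le c\Delta_0+c\gamma|\delta\chi(N)|. \tag{A.7}$$

If $\delta\Sigma(N)=s(v,0,0)$, then $\Delta_0=0$ and the left side is a fixed positive multiple of $|s|$. Choose $\gamma=\gamma(\theta^\circ,\lambda,M)$ so small that (A.7) forces $s=0$. Then $E$ meets every line in the direction $(v,0,0)$ in at most one point.

**Step 5: Countably many classes suffice.** Fix a rational $\lambda>1$ and an integer $M$. Consider the bad parameters for which Step 1 holds with this $\lambda$. The open balls of radii $\gamma(\theta^\circ,\lambda,M)$ about them cover this set. Select a countable subcover.

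Now take a settled run with a bad limit. Choose a rational $\lambda$ suitable for that limit. Choose an integer $M$ that exceeds $\|P_0\|$ and the bounds in Definition 3.1. The limit lies in one of the selected balls. By Definition 3.1 and Lemma 3.1(ii), conditions (A.2) and (A.3) hold for all large $N$ with $N-1\in S$.

It is therefore enough to prove that $\Sigma(N)\in E$ has probability zero for each of these countably many classes.

**Step 6: Model (G2).** Only case (B1) occurs. Condition on every reference sample except $r(N-1)$. This fixes $E$, $\Sigma(N-1)$, $Q(N)$ and $b(N)$. By (2.3), $u(N-1)$ has a conditional density, and

$$\chi(N)=\mathcal A\chi(N-1)+\mathcal Bu(N-1).$$

By Step 4, the inputs leading into $E$ meet every line in the direction $\bar u$ at most once. They form a null set by Fubini's theorem.

**Step 7: Model (G1).** By Step 4, $E$ is Lebesgue null. We show that the one-step map of $\Sigma$ pulls null sets back to null sets.

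The minimizer in (3.3) lies in the relative interior of a face of $\mathcal K$, and it minimizes the cost over that face's affine hull. For each of the finitely many faces, the minimizer over the affine hull is a rational function of $(Q,b)$. So the one-step map agrees piecewise with finitely many rational maps.

Fix one of these rational maps and evaluate its Jacobian at $\chi=0$. The increments in (3.4) are quadratic in $\chi$, so the Jacobian is block triangular there. Its determinant is

$$\det F(\theta)\,(\det A_m)^{d+1}.$$

Taking $b=Q\theta$ produces any $\theta$ in the affine hull, and $\Theta_1$ is unconstrained. By (G1), the determinant is therefore not identically zero. The rational map is a local diffeomorphism outside a proper algebraic set, so preimages of null sets are null.

Pulling $E$ back through $N$ steps proves the assertion. In Theorem 3.3, the set of states with $\Theta_2=0$ is also null. Pulling it back shows that the control law is almost surely defined at every step. This completes the proofs of Theorems 3.1–3.3. ∇

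**Proof of Proposition 4.2.** A run in the stated event is bounded, and it is settled by (3.5). Use centers $(x_p^\circ,u^\circ,\theta^\circ)$, with $(A,B)$ the Jacobian pair at $(x_p^\circ,u^\circ)$. Add to the class conditions that, for $t\ge N-1$, the pair $(x_p(t),u(t))$ stays in a ball about this point on which the Jacobian is within $\gamma$ of $(A,B)$.

By the mean value theorem, the difference of two such runs satisfies the linear plant equation up to a term bounded by $c\gamma(|\delta x_p|+|\delta u|)$. This adds $c\gamma D$ to both right sides of (A.1), and Step 4 absorbs it. Hence (A.7) remains valid. Step 5 applies to the new centers.

In Step 6, two inputs in the ball that differ by $s\bar u$ give

$$\Delta_0=0,\qquad\delta x_p(N)=sB\bar u+O(\gamma|s|),\qquad|\delta\chi(N)|\le c|s|.$$

For small $\gamma$, (A.7) again forces $s=0$, and Fubini's theorem completes the proof. ∇
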